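\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Multi-Round Auctions with Data-Driven Bidders:\\ Efficiency and the Failure of the Revelation Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jehiel and Mierendorff showed that sealed-bid auctions with correlated private values can be inefficient when some bidders forecast their rivals' bids from records of past bids and ex post values. We extend their model to several rounds, letting these data-driven bidders also condition on everything their rivals have seen and done. Bidders are risk neutral, ex post values are finitely many, and the prior is symmetric with a continuous positive density. For every such prior, there is a two-round auction with an equilibrium that has the allocation and expected payments of the Vickrey auction. It uses fair side bets. With $O(\log(1/\varepsilon))$ rounds, the bets can be replaced by a rarely paid bonus that costs at most $\varepsilon$ per bidder in expectation. More generally, suppose types are correlated, however weakly. Then, up to an arbitrarily small probability of cancelling the sale, a bounded outcome function is an equilibrium outcome of some mechanism if and only if it satisfies the constraints of the \emph{rational} types alone. Two rounds suffice. The mechanisms depend on the prior, and their stakes may be large.\smallskip

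\noindent\textbf{Keywords}: Belief Formation, Multi-Round Auctions, Efficiency, Revelation Principle\\
\textbf{JEL Classification Numbers:} D44, D82, D90
\end{abstract}

\section{Introduction}

With private values, the second-price auction is efficient, and the revelation principle says that a designer gains nothing by spreading an auction over several rounds. Both statements presume that a bidder understands how her rivals' behavior is related to her own value.

\citet{JM21,JM24}, henceforth JM, study novices who have to learn this relation from public records. The records contain past bids and ex post values, but not what past bidders knew when they bid. If types are correlated, a rival's bid predicts a bidder's ex post value in these records, and a novice acts as though values were interdependent. JM prove that with two bidders, at least three ex post values and a mix of rational and data-driven bidders, generic priors admit no efficient smooth auction-like mechanism. They ask whether more elaborate mechanisms could do better.\footnote{See Theorem 1 and Section 5.3 of \citet{JM21}. All numbered references to JM are to that version.}

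In all the mechanisms JM consider, bidders move once. Many sales have several rounds, with bidders told something about the competition along the way. We ask what such mechanisms can achieve. To do so we must say how a novice treats the additional variables. We assume that she understands the rules and allows for her rivals to react to what they hear. She estimates the distribution of their next moves conditional on her ex post value, as in JM, and on everything they have seen and done so far. With one round this is JM's model. With independent types it gives correct forecasts of equilibrium play.

We keep JM's environment: risk-neutral bidders, private values, finitely many ex post values, and a symmetric prior with a continuous positive density. The number of bidders is arbitrary. Like JM, we let the mechanism depend on the prior and ask whether it has \emph{an} equilibrium with the desired outcome. There are two main results.

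First, efficiency can always be restored (Theorem \ref{thm:eff}). For every prior there is a two-round auction in which every bidder bids her expected value, the highest bid wins, and expected payments at every type profile are those of the Vickrey auction. This includes priors for which no sealed-bid mechanism is efficient, whatever its messages and transfers (Proposition \ref{prop:sealed}). The two-round auction uses fair side bets, on which a bidder may lose a lot. More rounds remove this risk. After $O(\log(1/\varepsilon))$ rounds of yes/no messages, the seller can run an ordinary second-price auction and add only a nonnegative bonus. The bonus may be large when it is paid, but its expected cost is at most $\varepsilon$ per bidder.

Second, we characterize what can be implemented when types are correlated (Theorem \ref{thm:char}). The incentive and participation constraints of the rational types are necessary. Up to an arbitrarily small probability of cancelling the sale they are also sufficient, and no cancellation is needed if they hold ex post. The constraints of the data-driven types disappear altogether. Two rounds therefore achieve, in this approximate sense, everything that any number of rounds can achieve. The result also has a cost for novices: the seller can allocate efficiently while charging each of them an arbitrarily large fee.

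The idea is as follows. The auctioneer asks each bidder for a preliminary indication and tells her rivals something about it. The rivals ignore this announcement. In the data it nevertheless predicts their bids, because types are correlated, so a novice believes that they react to it. The apparent reaction varies with her ex post value. A bet on this reaction is fair in reality, but to the novice it looks like a security written on her own value. Any correlation suffices to create a complete set of such securities. With them the designer can give novices any incentives she likes and leave those of rational bidders unchanged.

Additional rounds amplify the misperception. We construct a two-round exchange after which the posterior computed from the data is back where it started, but whose probability the novice overestimates by a fixed factor. Repeating it gives events whose probability she overestimates exponentially. Conversely, no mechanism distorts her forecasts faster than exponentially in the number of rounds (Proposition \ref{prop:bound}).

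Section \ref{sec:model} sets out the model and Section \ref{sec:sealed} treats sealed bids. Section \ref{sec:multi} contains the main results. Section \ref{sec:disc} discusses the number of rounds, strict incentives, the designer's information and the limits of the analysis.

\subsection*{Related literature}

The environment and the one-round solution concept are due to JM. They build on analogy-based expectations \citep{Jehiel05,JK08} and are related to Bayesian-network beliefs \citep{Spiegler16}. Our extension bundles rivals' decision nodes across their private types but not across the histories they observe. In statistical terms, the novice uses a sequential adjustment formula like that of \citet{Robins86} when a confounder is missing from the data. \citet{CL22} and \citet{FLP23} extend a different concept, the cursed equilibrium of \citet{ER05}, to dynamic games.

The closest work on manipulating beliefs is \citet{Jehiel11}, whose designer chooses which aggregate statistics of past auctions bidders see. Our designer withholds no past message or signal, and controls only the flow of information within an auction. \citet{EJ10} study deception of analogy-based players, and \citet{ST22} study contracts for an agent with a wrong causal model. \citet{ESW21} show that longer misspecified recursive models can exaggerate a correlation more, which resembles our amplification result. Multi-stage mechanisms also matter when buyers are not expected utility maximizers \citep{BEU26}. Our bidders maximize expected utility under a single subjective probability.

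JM suggest using side bets in the tradition of \citet{CM88}, \citet{JPZ90} and \citet{MR92}. \citet{MPZJ07} use scoring rules for approximate implementation with continuous types. These methods need different types to hold different beliefs about their rivals, a requirement stressed by \citet{Neeman04}. We need no such condition, since the mechanism itself creates the beliefs on which the bets are placed. The final step of our construction uses the quadratic scoring rule of \citet{Brier50}.

\section{Model}\label{sec:model}

\paragraph{Mechanisms}
One object is offered to $n\ge2$ risk-neutral bidders. A mechanism has $R<\infty$ rounds. In each round the bidders simultaneously send private messages to the auctioneer. Between rounds the auctioneer makes random draws and sends each bidder a private signal, with known probabilities that may depend on all earlier messages and draws. At the end, winning probabilities and payments are given by bounded measurable functions of all messages and draws. Messages in the last round may come from any Borel space. All other messages, draws and signals take finitely many values. A \emph{sealed-bid} mechanism has $R=1$. A bidder who does not participate gets zero.

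\paragraph{Valuations}
Bidder $i$'s ex post value $v_i$ lies in $V=\{v^1,\dots,v^K\}$, where $0=v^1<\dots<v^K=1$. She does not learn it until the mechanism is over. Her type is $t_i=(\theta_i,s_i)\in T=\Theta\times\{r,m\}$, where $\Theta=\Delta V$. Conditional on the whole type profile and on the play of the mechanism, $v_i=v^k$ with probability $\theta_i^k$. Values are thus private, and her interim value is $w_i=w(\theta_i)=\sum_k\theta_i^kv^k$.

The \emph{prior} is the density $f$ of $(\theta_1,\dots,\theta_n)$. Throughout, $f$ is symmetric, continuous and strictly positive on $\Theta^n$. We say that types are \emph{correlated} if $f$ is not a product. By symmetry, this means that no $\theta_i$ is independent of $\theta_{-i}$.

\paragraph{Rational and Data-Driven Bidders}
Bidder $i$ is rational ($s_i=r$) with probability $\lambda\in(0,1)$ and otherwise data-driven, or a novice ($s_i=m$). These draws are independent of each other and of $\theta$. A \emph{plan} specifies a possibly random message in each round as a function of the bidder's own past messages and signals. A strategy assigns a plan to each type, measurably. A strategy profile induces a true distribution of play, for which we write $\PP$ and $\E$. A rational bidder evaluates each plan correctly, given her rivals' strategies.

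\begin{assumption}
Novices know the rules and the joint distribution of messages, signals and ex post values generated by the strategy profile. Past types are not observed.
\end{assumption}

Let $\omega_i^\tau$ be the \emph{record} of $i$'s rivals before round $\tau$: all messages they have sent and all signals they have received. From the data, novice $i$ obtains
\begin{equation}\label{eq:H}
H_i^\tau(\,\cdot\mid v^k,\omega)=\PP\left[\text{rivals' messages in round $\tau$}\in\cdot\;\middle|\;v_i=v^k,\ \omega_i^\tau=\omega\right].
\end{equation}
She evaluates a plan in the following model. Her value is drawn from $\theta_i$. She follows the plan and the auctioneer follows the rules. In each round, given her value and the past, her rivals' messages are drawn from $H_i^\tau(\cdot\mid v_i,\omega_i^\tau)$. We write $\PP_m$ and $\E_m$ for this model. She need not observe the current record in order to take expectations over it.

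When $R=1$ the record is empty and we recover JM's beliefs.\footnote{See equation (1) of JM and, for $n>2$, their Remark 2. At records that have probability zero in the data, \eqref{eq:H} may be completed arbitrarily. In the equilibria we construct, no unilateral deviation leads to such a record.} As in JM, the novice does not condition on those of her own messages that her rivals never see.

\paragraph{Equilibrium}
The data must be generated by the behavior they induce.

\begin{defn}
A strategy profile is a \emph{Data-Driven Equilibrium} if every type's plan maximizes her expected payoff and makes it nonnegative. Rational types use the true distribution, and novices use the model built from \eqref{eq:H} for that profile.
\end{defn}

An \emph{outcome function} $(q,p)$ consists of bounded measurable maps $q:T^n\to[0,1]^n$, with $\sum_iq_i\le1$, and $p:T^n\to\mathbb{R}^n$.

\begin{defn}
A mechanism \emph{implements} $(q,p)$ if it has a Data-Driven Equilibrium in which, at every type profile $t$, each bidder $i$ wins with probability $q_i(t)$ and pays $p_i(t)$ in expectation. It implements $(q,p)$ \emph{up to a bonus of $\varepsilon$} if, in place of the condition on payments, she pays at most $p_i(t)$ with probability one and at least $p_i(t)-\varepsilon$ in expectation.
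\end{defn}

The \emph{Vickrey outcome} is the outcome of the second-price auction when every bidder bids $w_i$ and ties are broken uniformly.

\section{Sealed-Bid Mechanisms}\label{sec:sealed}

With sealed bids, a novice acts as if $t_{-i}$ had its true distribution conditional on $v_i$. These beliefs about types do not depend on the mechanism. The revelation principle therefore applies, and an implementable outcome must satisfy the constraints of both kinds of bidders. JM show that the Vickrey outcome generically violates those of the novices (their Proposition 1 and Lemma 6).

Side bets do not always help. A novice and a rational bidder may hold the same belief about the rival, and then no bet separates them. The following example turns this observation into an impossibility.

\begin{prop}\label{prop:sealed}
Let $n=K=2$, identify $\theta_i$ with the probability that $v_i=1$, and let
\[
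f(\theta_1,\theta_2)=1+\tfrac12(2\theta_1-1)^3(2\theta_2-1)^3 .
\]
No sealed-bid mechanism has a Data-Driven Equilibrium in which a bidder with the highest interim value wins with probability one.
\end{prop}

Proofs not given in the text are in Appendix \ref{app}.

\section{Multi-Round Mechanisms}\label{sec:multi}

Our first result holds for every prior of Section \ref{sec:model}, including the one above.

\begin{thm}\label{thm:eff}
Fix $n$, $V$, $\lambda$ and a symmetric, continuous and strictly positive prior $f$.
\begin{enumerate}
\item[(a)] A two-round mechanism implements the Vickrey outcome in pure strategies. Each bidder sends one of three messages in the first round and bids her interim value in the second. The highest bid wins.
\item[(b)] There is a constant $C$ such that, for every $\varepsilon\in(0,1)$, some mechanism with at most $C(1+\log(1/\varepsilon))$ rounds has the following properties. Its last round is a second-price auction, and the only other transfers are nonnegative bonuses paid by the seller. It has a Data-Driven Equilibrium in which all bidders bid their interim values. In this equilibrium, at every type profile, each bidder's expected bonus is at most $\varepsilon$, and the probability that any bonus is paid is at most $\varepsilon$.
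\end{enumerate}
\end{thm}

In part (b) no loser ever pays and no winner pays more than her bid.

To describe all implementable outcomes, let
\[
u_i(\hat t_i,t_{-i};\theta_i)=w(\theta_i)\,q_i(\hat t_i,t_{-i})-p_i(\hat t_i,t_{-i}).
\]
We say that $(q,p)$ satisfies the \emph{rational constraints} if, for all $i$, $\theta_i\in\Theta$ and $\hat t_i\in T$,
\begin{equation}\label{eq:R}
\E\left[u_i((\theta_i,r),t_{-i};\theta_i)\mid\theta_i\right]\ \ge\ \max\left\{0,\ \E\left[u_i(\hat t_i,t_{-i};\theta_i)\mid\theta_i\right]\right\}.
\end{equation}
It satisfies them \emph{ex post} if the same inequality holds for every $t_{-i}$, without expectations. These conditions say that a rational type is willing to participate and does not want to imitate anyone. They say nothing about what novices want.

\begin{thm}\label{thm:char}
Suppose that the prior is symmetric, continuous and strictly positive, and that types are correlated. Let $(q,p)$ be an outcome function.
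\begin{enumerate}
\item[(a)] For each $\gamma\in(0,1)$, the following are equivalent: $(q,p)$ satisfies the rational constraints; some mechanism implements $(\gamma q,\gamma p)$; a two-round mechanism implements $(\gamma q,\gamma p)$ in pure strategies.
\item[(b)] If $(q,p)$ satisfies the rational constraints ex post, a two-round mechanism implements $(q,p)$ itself in pure strategies. Moreover, there is a constant $C$ such that, for every $\varepsilon\in(0,1)$, a mechanism with at most $C(1+\log(1/\varepsilon))$ rounds implements $(q,p)$ up to a bonus of $\varepsilon$.
\end{enumerate}
\end{thm}

The outcome $(\gamma q,\gamma p)$ is $(q,p)$ with the sale cancelled with probability $1-\gamma$. Part (a) gives an exact characterization for outcome functions with $\sup_t\sum_iq_i(t)<1$, since these can be rescaled: such a function is implementable if and only if it satisfies \eqref{eq:R}.

Charging novices more can only relax \eqref{eq:R}. Part (b) therefore has the following consequence.

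\begin{cor}\label{cor:fee}
If types are correlated, then for every $F\ge0$ a two-round mechanism implements the outcome that differs from the Vickrey outcome only in that each novice pays $F$ more.
\end{cor}

\subsection{Proof of Theorems \ref{thm:eff} and \ref{thm:char}}

We first fix a communication protocol and a strategy profile. These determine the data, and hence the novices' beliefs, without reference to payments. We then choose payments that make the profile an equilibrium.

\paragraph*{The Protocol}
The protocol has parameters $\pi\in(0,1)$, $\eta\in(0,1/3)$ and $N\in\{0,1,\dots\}$, and a set $B$ of final messages. It has $2N+2$ rounds.

In the first round each bidder sends an \emph{indication} $c_i\in\{0,1,\varnothing\}$. The auctioneer then draws a secret \emph{label} $X_i\in\{0,1,\varnothing,\ast\}$ for each bidder, independently across bidders. The label is $\ast$ with probability $1-\pi$. It is $c_i$ with probability $\pi(1-2\eta)$, and it takes each of the other two values with probability $\pi\eta$.

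Before every later round, the auctioneer makes an \emph{announcement about $i$} to all bidders other than $i$, for each $i$. It depends only on $X_i$ and on fresh randomness. If $X_i\in\{\varnothing,\ast\}$, the announcement is always the label itself. If $X_i\in\{0,1\}$, it is drawn as described next.

The middle rounds form $N$ \emph{loops} of two rounds each. Let $a(X_i)=(1+X_i)/3$. Before the first round of a loop, the announcement is ``yes'' with probability $a(X_i)$. Before the second, it is ``yes'' with probability $2/(9a(X_i))$. Otherwise it is ``no.'' In both rounds each bidder sends the auctioneer an \emph{answer}, ``yes'' or ``no.''

Before the last round, the announcement is a number $\ell\in\{1,\dots,K+1\}$, drawn with probabilities
\[
\sigma(\ell\mid X_i=0)=\frac1{K+1},\qquad \sigma(\ell\mid X_i=1)=\frac{y_\ell}{K+1},\qquad\text{where } y_\ell=\frac{2\ell}{K+2}.
\]
Each bidder then sends a final message $b_i\in B$.

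\paragraph*{The Candidate Strategies}
The strategies depend on disjoint balls $A^0,A^1\subset\Theta$, a continuous function $g:\Theta\to[1/3,2/3]$, and a map $b:T\to B$. Nobody reacts to announcements.
\begin{itemize}
\item A novice with $\theta_i\in A^x$ indicates $x$. All other types indicate $\varnothing$. Call this indication $c(t_i)$.
\item Bidder $i$ answers ``yes'' with probability $g(\theta_i)$ in the first round of each loop and with probability $2/(9g(\theta_i))$ in the second, independently each time.
\item Her final message is $b(t_i)$.
\end{itemize}
We require that $g(\theta_i)$ be a function of $b(t_i)$. Then, for a given bidder $i$, the auctioneer can compute
\[
G=\prod_{j\ne i}g(\theta_j)
\]
from the rivals' final messages. When $N=0$ the strategies are pure. From now on the data are generated by this profile, and $i$'s rivals follow it.

Let $Q$ be the event that all of $i$'s rivals indicate $\varnothing$. Write $\PP_k$ and $\E_k$ for the true distribution conditional on $v_i=v^k$, $X_i\in\{0,1\}$ and $Q$. Define
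\[
\kappa_k=\frac{\PP_k[X_i=0]}{\PP_k[X_i=1]},\qquad \beta_k^x=\E_k[G\mid X_i=x]\quad(x=0,1).
\]
These numbers do not depend on $\pi$, $N$ or $i$. Correlation is used only through the next lemma.

\begin{lem}\label{lem:choice}
If types are correlated, then $g$, $A^0$, $A^1$ and $\eta$ can be chosen so that $\kappa_1,\dots,\kappa_K$ are distinct and $\beta_k^1>\beta_k^0$ for all $k$. If $\theta_i$ is not independent of $(w_j)_{j\ne i}$, then $g$ can be chosen as a function of $w$.
\end{lem}

Fix such a choice and put
\begin{equation}\label{eq:rhoM}
\rho_k=\frac{\E_k[a(X_i)G]}{\E_k[a(X_i)]\,\E_k[G]},\qquad
M_k(\ell)=\frac{\kappa_k\beta_k^0+y_\ell\beta_k^1}{\kappa_k+y_\ell}.
\end{equation}
Under $\PP_k$, the covariance of $a(X_i)$ and $G$ is $\frac13\PP_k[X_i=0]\PP_k[X_i=1](\beta_k^1-\beta_k^0)>0$. Hence $\rho:=\min_k\rho_k>1$.

\paragraph*{True and Perceived Values of Tickets}
Let $L_\ell$ be the event that $Q$ occurs, all announcements about $i$ and all answers of her rivals in the $N$ loops are ``yes,'' and the last announcement about $i$ is $\ell$. \emph{Ticket $\ell$} pays bidder $i$ the nonnegative amount
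\[
Z_\ell=\frac{G\,\one_{L_\ell}}{(2/9)^{nN}\,\bar\sigma(\ell\mid c_i)},\qquad\text{where }\ \bar\sigma(\ell\mid c)=\sum_{x\in\{0,1\}}\PP[X_i=x\mid c_i=c]\,\sigma(\ell\mid x)>0 .
\]
For a profile $x$ of rivals' labels, let $d_k(x)=\PP[Q\mid v_i=v^k]\,\PP[X_{-i}=x\mid Q]$. This is positive and independent of $N$.

\begin{lem}\label{lem:tickets}
Under any plan of bidder $i$, for all $k$, $\ell$ and $x$,
\begin{align}
\E[Z_\ell\mid t,X_{-i},c_i,b_i]&=G\,\one_Q,\label{eq:true}\\
\E_m\left[Z_\ell\,\one_{\{X_{-i}=x\}}\mid v_i=v^k\right]&=d_k(x)\,\rho_k^N\,M_k(\ell).\label{eq:perceived}
\end{align}
Given $t$, the true probability that some $L_\ell$ occurs is at most $(2/9)^{nN}$.
\end{lem}

All tickets have the same true value, so a portfolio whose weights sum to zero is a fair bet. The novice values the tickets differently, and her valuations grow like $\rho_k^N$. The next lemma shows that, in her eyes, fair bets span all payoffs contingent on her ex post value.

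\begin{lem}\label{lem:span}
If the $\kappa_k$ are distinct and $\beta_k^1\ne\beta_k^0$ for all $k$, then
$\zeta\mapsto\left(\sum_\ell\zeta_\ell M_k(\ell)\right)_{k=1}^K$
is a bijection from $\{\zeta\in\mathbb{R}^{K+1}:\sum_\ell\zeta_\ell=0\}$ onto $\mathbb{R}^K$.
\end{lem}

\paragraph*{Choosing the Novice's Objective}
A \emph{base rule} gives winning probabilities and payments as bounded measurable functions of indications, labels and final messages. A \emph{score} is a list of bounded measurable functions $S_k:\{0,1,\varnothing\}\times B\to[0,\infty)$, $k=1,\dots,K$. On top of the base rule, we pay bidder $i$
\begin{equation}\label{eq:z}
z_i=\sum_{\ell=1}^{K+1}\left(\zeta_\ell(X_{-i},c_i,b_i)+\delta\right)Z_\ell,\qquad\delta\ge0 .
\end{equation}

\begin{lem}\label{lem:control}
Fix $\pi$, a base rule and a score. There is a constant $C_0$ such that, for every $N$, there are measurable weights with $|\zeta_\ell|\le C_0\rho^{-N}$ for which the following hold for every $\delta\ge0$.
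\begin{enumerate}
\item[(a)] Under any plan, $\E[z_i\mid t]=\delta(K+1)G\,\one_Q$.
\item[(b)] Suppose a novice indicates $c$ and, after seeing the sequence of announcements $\xi$, sends the final message $\hat b(\xi)$. Her perceived payoff is
\[
\sum_\xi \bar P(\xi)\sum_k\theta_i^kS_k(c,\hat b(\xi))
\]
plus a nonnegative term that does not depend on her plan. Here $\bar P$ is a fixed probability distribution that gives positive weight to every sequence she can see.
\end{enumerate}
\end{lem}

So rational types have exactly the incentives that the base rule gives them, and at least its payoff. Novices behave as if they were paid only the score, and they are willing to participate. We apply \eqref{eq:z} to every bidder, in one of two versions.
\begin{itemize}
\item \emph{Fair bets.} Take $N=0$ and $\delta=0$. There are two rounds, and $\E[z_i\mid t]=0$.
\item \emph{Bonus.} Take $\delta=\varepsilon/(K+1)$, and take the least $N$ with $C_0\rho^{-N}\le\delta$ for every bidder and $n(2/9)^{nN}\le\varepsilon$. Then $z_i\ge0$ always, $\E[z_i\mid t]\le\varepsilon$, and some bonus is paid with probability at most $\varepsilon$. Since $\rho>1$, there are at most $C(1+\log(1/\varepsilon))$ rounds, for a constant $C$ independent of $\varepsilon$.
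\end{itemize}

\paragraph*{Efficiency}
We now prove Theorem \ref{thm:eff}. Suppose first that $\theta_i$ is independent of $(w_j)_{j\ne i}$. In the sealed-bid second-price auction with truthful bids, the distribution of rivals' bids given $v_i=v^k$ then does not depend on $k$. Truthful bidding is optimal for both kinds of bidders. Both parts follow, with a first round in which everyone sends the same message, and with no bets or bonuses.

Otherwise, Lemma \ref{lem:choice} lets us take $g$ to be a function of $w$. Let $B=[0,1]$, $b(t_i)=w_i$ and $\pi=1/2$. The base rule is the second-price auction, and the score is
\[
S_k(c,b)=1-(b-v^k)^2 .
\]
A rational type cannot do better than to bid $w_i$, and her earlier messages do not affect her expected payoff. A novice maximizes $\sum_k\theta_i^kS_k(c,b)$, which does not depend on $c$ and has the unique maximizer $b=w_i$. So the candidate profile is a Data-Driven Equilibrium. Fair bets give part (a), and the bonus gives part (b).\qed

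\paragraph*{The Characterization}
We now prove Theorem \ref{thm:char}. Suppose a mechanism implements $(\gamma q,\gamma p)$. A rational bidder who follows the plan of type $\hat t_i$ obtains, given $t_{-i}$, the expected payoff $\gamma u_i(\hat t_i,t_{-i};\theta_i)$. Hence \eqref{eq:R} is necessary.

For sufficiency, let $B=T$ and $b(t_i)=t_i$. With $e_k$ the $k$-th unit vector, use the score
\[
S_k(c,(\hat\theta,\hat s))=2-\|\hat\theta-e_k\|^2+\one_{\{\hat s=m\}} .
\]
We have $\sum_k\theta_i^k\|\hat\theta-e_k\|^2=\|\hat\theta-\theta_i\|^2+1-\|\theta_i\|^2$. So the candidate plan is optimal for novices, whatever the base rule.

For part (b), take $\pi=1/2$ and let the base rule apply $(q,p)$ to the final messages. By the ex post constraints, truthful reporting is optimal for a rational type whatever she has heard, and it gives her a nonnegative payoff. The two versions of \eqref{eq:z} give the two claims.

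For part (a), we must also deal with the information that announcements give to rational types. Choose $\pi$ so that $(1-\pi)^n=\gamma$. Let the base rule apply $(q,p)$ to the final messages if all labels are $\ast$, and allocate nothing and charge nothing otherwise. All labels are $\ast$ with probability $\gamma$, whatever the types and indications. Consider a rational type who reports $\hat t_i$ when every announcement she sees is $\ast$. With fair bets her payoff is $\gamma\E[u_i(\hat t_i,t_{-i};\theta_i)\mid\theta_i]$, regardless of the rest of her plan. By \eqref{eq:R}, the candidate plan is optimal and gives a nonnegative payoff. The outcome is $(\gamma q,\gamma p)$.\qed

\section{Discussion and Extensions}\label{sec:disc}

Subsection \ref{sub:rounds} bounds what a given number of rounds can do to a novice's beliefs. Subsections \ref{sub:strict} and \ref{sub:know} strengthen the two-round auction. Subsection \ref{sub:limits} states the limits of the results.

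\subsection{The Number of Rounds}\label{sub:rounds}

Measure the dependence in the prior by its largest cross ratio,
\[
\Lambda=\max_{\theta,\theta'\in\Theta^n}\frac{f(\theta_i,\theta_{-i})\,f(\theta_i',\theta_{-i}')}{f(\theta_i,\theta_{-i}')\,f(\theta_i',\theta_{-i})}.
\]
It is finite, and it equals one exactly when types are independent.

\begin{prop}\label{prop:bound}
Fix an $R$-round mechanism and a strategy profile. For almost every novice type $t_i$ who follows her strategy, every $k$, and every event $E$ concerning messages and draws,
\[
\Lambda^{-R}\,\PP[E\mid t_i]\ \le\ \PP_m[E\mid v_i=v^k]\ \le\ \Lambda^{R}\,\PP[E\mid t_i].
\]
\end{prop}

Consider the outcome function that never allocates the object, charges each novice $1$, and charges rational types nothing. It satisfies the rational constraints ex post. With independent types, Proposition \ref{prop:bound} says that novices foresee the loss, so no mechanism implements it. Correlation is thus needed in Theorem \ref{thm:char}.

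With correlated types, suppose it is implemented up to a bonus of $\varepsilon$. Almost every novice then perceives a payoff of at most $-1+\Lambda^R\varepsilon$. She participates only if
\[
R\ \ge\ \frac{\log(1/\varepsilon)}{\log\Lambda}.
\]
The logarithmic order in Theorem \ref{thm:char}(b) therefore cannot be improved in general. We do not claim this lower bound for the Vickrey outcome.

\subsection{Strict Incentives}\label{sub:strict}

In the equilibria above, bidders are indifferent about their messages before the last round. In the two-round auction, this indifference can be removed without any loss of efficiency.

\begin{prop}\label{prop:strict}
Suppose $\theta_i$ is not independent of $(w_j)_{j\ne i}$. For every $F>0$, however small, a two-round mechanism implements the outcome of Corollary \ref{cor:fee} with strict incentives. Every type has a unique optimal indication and, after sending it and seeing any announcements, a unique optimal final message.
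\end{prop}

\subsection{What the Designer Needs to Know}\label{sub:know}

One of JM's objections to general mechanisms is that they require detailed knowledge of the prior. For the two-round auction, the designer generically needs no more information about the prior than a novice has.

\begin{prop}\label{prop:data}
Fix $n$, $V$ and $\lambda$. There is a single two-round protocol that yields Theorem \ref{thm:eff}(a) for a set of priors that is open and dense in the supremum norm. The prior enters the payments only through the novices' estimates \eqref{eq:H} in that equilibrium.
\end{prop}

\subsection{Limits of the Analysis}\label{sub:limits}

The designer does need to know how novices use the data. Our novices include what their rivals were told among the explanatory variables, and in the data these variables do have predictive power. A novice who left the announcements out would regard our two-round bets as fair, and the construction would not affect her. We have not analyzed populations that mix several estimation methods.

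Our mechanisms may have other equilibria, for instance with uninformative indications, and we do not study which steady state a learning process reaches. We also rely on risk neutrality. The two-round bets may be large, and our bound on the size of the bonus grows polynomially in $1/\varepsilon$. We leave open whether several rounds can deliver efficiency when realized payments must be nonnegative and no larger than the interim value of what a bidder receives.

\appendix

\section{Omitted Proofs}\label{app}

\subsection{Proof of Proposition \ref{prop:sealed}}

Let $\varphi(\theta)=(2\theta-1)^3$. The marginals are uniform and $\int_0^1\theta\varphi(\theta)d\theta=1/10$. The density of $\theta_2$ is therefore $h_1=1+\varphi/10$ given $v_1=1$, and $h_0=1-\varphi/10$ given $v_1=0$. A novice with type $\theta$ acts as if $\theta_2$ had density $h_\theta=1+(2\theta-1)\varphi/10$. A rational bidder with type $\theta'$ assigns it the density $1+\varphi(\theta')\varphi/2$. Both treat $s_2$ correctly. Their beliefs about $t_2$ coincide if
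\[
(2\theta'-1)^3=(2\theta-1)/5 .
\]
Let $\theta^*=(1+1/\sqrt5)/2$. On $(1/2,\theta^*)$ this equation defines a diffeomorphism $\theta\mapsto\theta'$, with $\theta'>\theta$, and $\theta'\to\theta^*$ as $\theta\uparrow\theta^*$.

Suppose there is an efficient equilibrium. For almost every $\theta\in(1/2,\theta^*)$, up to null sets of $t_2$, the plan of novice $\theta$ wins exactly when $\theta_2<\theta$, and the plan of rational type $\theta'$ wins exactly when $\theta_2<\theta'$. Let $P$ and $P'$ be the expected payments of these plans under the common belief. Neither type gains by imitating the other, so
\[
\theta\int_\theta^{\theta'}h_1(y)\,dy\ \le\ P'-P\ \le\ \theta'\int_\theta^{\theta'}h_\theta(y)\,dy .
\]
Divide by $\theta'-\theta$ and let $\theta\uparrow\theta^*$ along such types. This gives $h_1(\theta^*)\le h_{\theta^*}(\theta^*)$, which is false because $\varphi(\theta^*)>0$ and $2\theta^*-1<1$.\qed

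\subsection{Proof of Lemma \ref{lem:choice}}

\textbf{Step 1: The function $g$.} Let $Y_j=\theta_j$ for the first claim and $Y_j=w_j$ for the second. By assumption, two values of $\theta_i$ induce different conditional distributions of $Y_{-i}$. Their difference $\Delta$ is a nonzero symmetric signed measure on a product of $n-1$ copies of a compact set.

Suppose that $\int\prod_{j\ne i}g(Y_j)\,d\Delta=0$ for every continuous $g$ with values in $[1/3,2/3]$. For any continuous $e$, take $g=1/2+\alpha e$. The integral is a polynomial in $\alpha$ that vanishes near zero. Its coefficient on $\alpha^{n-1}$, namely $\int\prod_{j\ne i}e(Y_j)\,d\Delta$, is therefore zero. By symmetry and polarization, $\Delta$ integrates every product of continuous functions of the separate coordinates to zero. The Stone--Weierstrass theorem gives $\Delta=0$, a contradiction. So we can choose $g$ such that the continuous function $\Gamma(\theta_i)=\E[G\mid\theta_i]$ is not constant.

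\textbf{Step 2: The balls and $\eta$.} The pairs $(\vartheta_0,\vartheta_1)$ of interior points of $\Theta$ with $\Gamma(\vartheta_1)>\Gamma(\vartheta_0)$ form a nonempty open set. For fixed $\vartheta_1$, the ratios $\vartheta_0^k/\vartheta_1^k$ are distinct unless $\vartheta_0$ lies in one of finitely many proper affine subspaces. Choose a pair in the open set with distinct ratios. Let $A^0$ and $A^1$ be balls of equal small radius around $\vartheta_0$ and $\vartheta_1$.

Write $f_i$ for the marginal density. As $\eta\to0$,
\[
\kappa_k\to\frac{\int_{A^0}\theta_i^k\,\PP[Q\mid\theta_i]f_i(\theta_i)\,d\theta_i}{\int_{A^1}\theta_i^k\,\PP[Q\mid\theta_i]f_i(\theta_i)\,d\theta_i},
\qquad
\beta_k^x\to\frac{\int_{A^x}\theta_i^k\,\E[G\one_Q\mid\theta_i]f_i(\theta_i)\,d\theta_i}{\int_{A^x}\theta_i^k\,\PP[Q\mid\theta_i]f_i(\theta_i)\,d\theta_i}.
\]
Now let the radius tend to zero. Then $\PP[Q\mid\theta_i]\to1$ uniformly, because $f$ is bounded above and away from zero. The two limits converge to
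\[
\frac{f_i(\vartheta_0)}{f_i(\vartheta_1)}\cdot\frac{\vartheta_0^k}{\vartheta_1^k}
\qquad\text{and}\qquad\Gamma(\vartheta_x).
\]
The conclusions follow by choosing first the radius and then $\eta$ small enough.\qed

\subsection{Proof of Lemma \ref{lem:tickets}}

\textbf{Step 1: True values.} Condition on $t$ and $c_i$. The event $L_\ell$ depends on $X_i$, the announcements about $i$, and the rivals' answers. These are independent of $X_{-i}$, of the announcements that $i$ sees, and of her own randomization. So we may also condition on $X_{-i}$ and $b_i$ without changing its probability.

Given $X_i\in\{0,1\}$, both announcements about $i$ in a loop are ``yes'' with probability $2/9$. Each rival answers ``yes'' twice with probability $2/9$, whatever her type. Hence $L_\ell$ has probability $(2/9)^{nN}\bar\sigma(\ell\mid c_i)\one_Q$. Since $G$ is a function of $t$, this proves \eqref{eq:true}. Summing over $\ell$ gives the last claim.

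\textbf{Step 2: The structure of the novice's model.} Every label has positive probability after every indication. So whatever $i$ indicates, her model reaches only records that have positive probability in the data.

If $n\ge3$, the record contains announcements about $i$'s rivals. Given $c_{-i}$, which is also in the record, these are independent in the data of $v_i$, the types, the rivals' messages and the announcements about $i$. They can therefore be dropped from the conditioning in \eqref{eq:H}. Consequently, in the novice's model:
\begin{quote}
($\dagger$) Given $v_i$ and all indications, the rivals' labels and the announcements about the rivals are jointly independent of $X_i$, the announcements about $i$, and the rivals' later messages.
\end{quote}
Her own answers and final message affect none of these variables. It suffices to prove \eqref{eq:perceived} for a fixed indication $c$.

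\textbf{Step 3: One loop.} Condition the data on $v_i=v^k$, $Q$, $X_i\in\{0,1\}$, and any number of completed loops in which all announcements about $i$ and all rivals' answers were ``yes.'' Each such loop multiplies the likelihood of $(X_i,t_{-i})$ by the constant $(2/9)^n$. The distribution of $(X_i,t_{-i})$ is therefore still $\PP_k$. Note that any yes/no or numerical announcement about $i$ reveals that $X_i\in\{0,1\}$.

A further announcement ``yes'' at the start of the next loop reweights $\PP_k$ by $a(X_i)$. By \eqref{eq:H}, the novice expects all rivals to answer ``yes'' with probability
\[
\frac{\E_k[a(X_i)G]}{\E_k[a(X_i)]}.
\]
After these answers and a second announcement ``yes,'' the weight is $a(X_i)\cdot G\cdot2/(9a(X_i))$, which is proportional to $G$. Given types, all rivals now answer ``yes'' with probability $(2/9)^{n-1}/G$. The novice expects this with probability
\[
\frac{(2/9)^{n-1}}{\E_k[G]}.
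\]
The product of the two probabilities is $(2/9)^{n-1}\rho_k$.

\textbf{Step 4: Perceived values.} After $N$ such loops and the announcement $\ell$, the data reweight $\PP_k$ by $\sigma(\ell\mid X_i)$. The odds of $X_i=0$ against $X_i=1$ become $\kappa_k/y_\ell$. The novice's expectation of $G$ at this record is thus $M_k(\ell)$.

In her model, $Q\cap\{X_{-i}=x\}$ has probability $d_k(x)$ given $v_i=v^k$. Her label and the announcements about her are drawn according to the rules, and they contribute the factor $(2/9)^N\bar\sigma(\ell\mid c)$. Multiplying,
\[
\E_m\left[G\,\one_{L_\ell}\one_{\{X_{-i}=x\}}\mid v_i=v^k\right]
=d_k(x)\cdot(2/9)^N\bar\sigma(\ell\mid c)\cdot\left((2/9)^{n-1}\rho_k\right)^N\cdot M_k(\ell).
\]
Dividing by $(2/9)^{nN}\bar\sigma(\ell\mid c)$ gives \eqref{eq:perceived}.\qed

\subsection{Proof of Lemma \ref{lem:span}}

Both spaces have dimension $K$, so it suffices to show that the map is onto. If it is not, some $\mu\in\mathbb{R}^K\setminus\{0\}$ is orthogonal to its range. Then $\sum_k\mu_kM_k(\ell)$ does not depend on $\ell$. By \eqref{eq:rhoM},
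\[
M_k(\ell)=\beta_k^1-\frac{D_k}{\kappa_k+y_\ell},\qquad D_k=\kappa_k(\beta_k^1-\beta_k^0)\ne0 .
\]
So for some constant $\alpha$, the rational function $\alpha-\sum_k\mu_kD_k/(\kappa_k+y)$ vanishes at the $K+1$ distinct positive points $y_\ell$. Multiplied by $\prod_k(\kappa_k+y)$, it is a polynomial of degree at most $K$. It therefore vanishes identically. The points $-\kappa_k$ are distinct, so each residue $\mu_kD_k$ is zero. Hence $\mu=0$, a contradiction.\qed

\subsection{Proof of Lemma \ref{lem:control}}

Suppose bidder $i$ indicates $c$ and sends the final message $b$ whatever she sees. Let
\[
\Phi_k(x,c,b)=\E_m\left[(\text{her payoff under the base rule})\cdot\one_{\{X_{-i}=x\}}\;\middle|\;v_i=v^k\right].
\]
This function is measurable and bounded uniformly in $N$. By Lemma \ref{lem:span}, there are unique weights $\zeta_\ell(x,c,b)$ that sum to zero and satisfy
\begin{equation}\label{eq:solve}
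\sum_\ell\zeta_\ell(x,c,b)M_k(\ell)=\frac{4^{1-n}S_k(c,b)-\Phi_k(x,c,b)}{d_k(x)\,\rho_k^N},\qquad k=1,\dots,K .
\end{equation}
They are obtained from the right-hand side by a linear map that does not depend on $N$. The finitely many numbers $d_k(x)$ are positive and do not depend on $N$ either. So the weights are measurable and bounded by $C_0\rho^{-N}$ for some $C_0$.

Part (a) follows from \eqref{eq:true}, because the weights sum to zero.

For part (b), suppose first that the final message is a constant $b$. By \eqref{eq:perceived} and \eqref{eq:solve}, given $v_i=v^k$, the event $X_{-i}=x$ contributes
\[
4^{1-n}S_k(c,b)+\delta\,d_k(x)\rho_k^N\sum_\ell M_k(\ell)
\]
to the novice's total perceived payoff.

She sees only the announcements $\xi$ about her rivals. Let $P(\xi\mid x)$ be their probability given $X_{-i}=x$. They are generated from $X_{-i}$ with fresh randomness. By ($\dagger$), given $X_{-i}$ they are therefore independent, in her model, of her value and of every variable other than $b_i$ that enters her payoff. The perceived payoff from $(c,\hat b(\cdot))$ is thus
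\[
\sum_k\theta_i^k\sum_x\sum_\xi P(\xi\mid x)\left(4^{1-n}S_k(c,\hat b(\xi))+\delta\,d_k(x)\rho_k^N\sum_\ell M_k(\ell)\right).
\]
There are $4^{n-1}$ profiles $x$, so $\bar P(\xi)=4^{1-n}\sum_xP(\xi\mid x)$ is a probability distribution, and it has the required support. The terms in $\delta$ are nonnegative and independent of the plan. Her answers do not affect her payoff, and a random plan yields an average of the payoffs just computed.\qed

\subsection{Proof of Proposition \ref{prop:bound}}

The true and perceived distributions of play are built round by round. They use the same probabilities for $i$'s messages and for the auctioneer's draws. It suffices to show that, after each history with positive true probability given $t_i$, their distributions of the rivals' next messages are within a factor $\Lambda$ of each other.

Fix such a history and let $\omega$ be its record. Let $J(t_{-i})$ be the product of the probabilities that the rivals' strategies assign to their messages in $\omega$. Given the type profile, the probability of any history with record $\omega$ is $J(t_{-i})$ times a factor that does not depend on $t_{-i}$. Summing over these histories gives $\PP[\omega\mid t_i',t_{-i}]=I(t_i')J(t_{-i})$ for some function $I$.

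Take densities on $T$ with respect to Lebesgue measure times the distribution of $s_i$. Given $t_i$ and the history, the density of $t_{-i}$ is proportional to $f(\theta_i,\theta_{-i})J(t_{-i})$. Given $v_i=v^k$ and $\omega$, it is proportional to $\bar f(\theta_{-i})J(t_{-i})$, where
\[
\bar f(\theta_{-i})=\int_T(\theta_i')^k\,I(t_i')\,f(\theta_i',\theta_{-i})\,dt_i' .
\]
There are finitely many records. So, outside a null set of types $t_i$, $I(t_i)>0$ implies that $I$ is positive on a set of positive measure, and hence that $\bar f>0$.

For each $\theta_i'$, the ratio $f(\theta_i',\cdot)/f(\theta_i,\cdot)$ varies by a factor of at most $\Lambda$. The same is therefore true of $\bar f/f(\theta_i,\cdot)$. After normalization, the ratio of the two densities lies in $[1/\Lambda,\Lambda]$. The rivals' next messages depend only on $t_{-i}$ and $\omega$, so their distributions satisfy the same bounds. Multiplying over the $R$ rounds completes the proof.\qed

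\subsection{Proof of Proposition \ref{prop:strict}}

Take $g$ to be a function of $w$, let $\pi=1/2$, and use fair bets. Let $B$ be the disjoint union of $[0,1]$ and $\Theta$, with $b(\theta_i,r)=w_i$ and $b(\theta_i,m)=\theta_i$. The base rule is a second-price auction in which a message $\hat\theta\in\Theta$ counts as the bid $w(\hat\theta)$. In addition, a bidder pays $F$ unless she indicates $\varnothing$ and sends a message in $[0,1]$. The score is zero for messages in $[0,1]$, and otherwise
\[
S_k(c,\hat\theta)=3-\|\hat\theta-e_k\|^2+\one_{\{c=c(\hat\theta,m)\}} .
\]
For a novice, the unique maximizer of the expected score is $(c(\theta_i,m),\theta_i)$. Lemma \ref{lem:control}(b) gives strictness.

A rational type strictly prefers to avoid the fee, which she can do without restricting her bid. Labels have full support. So after any announcements, the highest rival bid falls in every nondegenerate subinterval of $[0,1]$ with positive probability. Her unique optimal bid is therefore $w_i$.\qed

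\subsection{Proof of Proposition \ref{prop:data}}

Pick a prior $f^*$ under which $\theta_i$ is not independent of $(w_j)_{j\ne i}$. Fix the protocol and candidate strategies constructed for $f^*$ in the proof of Theorem \ref{thm:eff}(a). With $N=0$, that proof uses only that the $\kappa_k$ are distinct and that $\beta_k^1\ne\beta_k^0$ for all $k$.

Each $\kappa_k$ and $\beta_k^x$ is a ratio of two positive continuous linear functionals of $f$. After clearing denominators, the conditions say that finitely many continuous quadratic functionals of $f$ are nonzero. They therefore define an open set. Along the segment from any prior $f$ to $f^*$, each functional is a polynomial that is nonzero at $f^*$, so it has finitely many zeros. The set is therefore dense.

Finally, the weights in \eqref{eq:solve} depend on the prior only through $d_k$, $M_k$ and $\Phi_k$. These are expectations in the novice's model, which is determined by the rules and by \eqref{eq:H}.\qed

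\end{document}
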